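\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbf E}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\bC}{\mathbf C}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}
\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\sB}{\mathsf B}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{PRIM-cipal components by a single swap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, D\'iaz--Pach\'on, and Rao state that, when the tails of $k$ coordinates of an elliptical vector are peeled, the trace and Frobenius norm of the remaining covariance are largest for the $k$ pettiest components and smallest for the $k$ leading ones. We give a short proof based on swapping two coordinates, with no radial or angular integrals and no correlation inequality. It applies to any $k$ uncorrelated linear combinations, hence to every subset of the eigenbasis and, for $k=1$, to every rotation. The original statement also covers all rotations when $k\ge2$. We do not prove that part, because it is false: we refute each of its four assertions for every $k\ge2$, every dimension, and every admissible peeling level.
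\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{ump} hunting discards the tails of a distribution in order to study what remains, and what remains depends on the directions that are peeled. Liu, D\'iaz--Pach\'on, and Rao identified two opposite extremes in the elliptical family \cite[Theorem~1]{LDR}: the leading principal components preserve the least variance, while those of smallest variance, called pettiest, preserve the most.

Under normality the principal components are independent, and comparing them is easy. For other elliptical laws, however, peeling one component alters the variances of all the others. One must then show that a peeled coordinate retains a smaller fraction of its variance than an unpeeled one. The argument in \cite{LDR}, the only earlier one we know, separates radius from direction, conditions on the angular coordinates, and compares the resulting integrals by Chebyshev's association inequality. It does so first for $k=1$ and then for general $k$.

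Here we obtain the same comparison in one line, \eqref{swap}, for all $k$ at once. It yields Theorem~\ref{main}, which optimizes over all uncorrelated choices of the peeled variables. This is less than the literal statement in \cite{LDR}, which allows arbitrary orthogonal rotations and therefore correlated variables. Proposition~\ref{false} shows that the literal statement fails whenever $k\ge2$, and Section~\ref{example} gives a counterexample that can be checked by hand. Thus the all-rotations statement holds throughout the elliptical family if and only if $k=1$.

\section{Theoretical justification}

Let $\X\in\mathbb R^d$, $d\ge2$, be elliptical with mean $\bmu$ and positive definite covariance $\bS$. Equivalently, $\bS^{-1/2}(\X-\bmu)$ is spherical: its law is unchanged by orthogonal maps \cite{FKN}. No density is assumed. Write $\lambda_1\ge\dots\ge\lambda_d>0$ for the eigenvalues of $\bS$ and $v_1,\dots,v_d$ for corresponding orthonormal eigenvectors.

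Fix $1\le k\le d$ and $\alpha\in(0,1)$ with $k\alpha\le1$. The standardized projections $u'(\X-\bmu)/\sqrt{u'\bS u}$, $u\neq0$, all have the same symmetric law. Its support is an interval, because a spherical law is a mixture of uniform laws on centered spheres. Hence its quantiles of orders $\alpha/2$ and $1-\alpha/2$ are unique and opposite, say $-q$ and $q$. Peeling the nonzero directions $u_1,\dots,u_k$ means conditioning on
\begin{equation}\label{box}
\sB=\bigcap_{i=1}^k\Big\{|u_i'(\X-\bmu)|\le q\sqrt{u_i'\bS u_i}\Big\},
\end{equation}
and the \emph{preserved covariance} is $\bC=\Cov(\X\mid\sB)$. The definition requires $\Pr(\sB)>0$, which is automatic if $k\alpha<1$.

In \cite{LDR}, the $u_i$ are $k$ rows of an orthogonal matrix $\mathbf P$, and the preserved covariance is recorded in rotated coordinates as $\mathbf P\bC\mathbf P'$. This matrix has the same trace and Frobenius norm as $\bC$.

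\subsection{Optimizing over uncorrelated directions}

Call the directions \emph{uncorrelated} if $u_i'\bS u_j=0$ for $i\ne j$.

\begin{theorem}\label{main}
For every elliptical $\X$, among all choices of $k$ uncorrelated directions, both $\Tr\bC$ and $\|\bC\|_F$ attain their maximum at $v_{d-k+1},\dots,v_d$ and their minimum at $v_1,\dots,v_k$.
\end{theorem}

The competitors in Theorem~\ref{main} include:
\begin{enumerate}
\item any $k$ principal components;
\item for $k=1$, any coordinate of any rotation of $\X$;
\item any $k$ coordinates of any rotation of $\bS^{-1/2}\X$;
\item any $k$-dimensional subspace, peeled along its own principal axes (an orthonormal basis of the subspace that diagonalizes the form $u'\bS u$ on it).
\end{enumerate}

\subsection{The failure for correlated directions}

To pass from the eigenbasis to all rotations, the proof in \cite{LDR} writes $\mathbf P\bC\mathbf P'$ as a diagonal matrix. But rotated coordinates are generally correlated, both before and after peeling. For $k=1$, Theorem~\ref{main} recovers the conclusion without that step. For $k\ge2$, it cannot be recovered.

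\begin{proposition}\label{false}
Fix $2\le k\le d$ and $0<\alpha\le1/k$.
\begin{enumerate}
\item For some normal $\X$, there are $k$ orthonormal directions for which $\Tr\bC$ and $\|\bC\|_F$ are both strictly smaller than for the $k$ leading components.
\item For some elliptical $\X$, a scale mixture of two normals, there are $k$ orthonormal directions for which both are strictly larger than for the $k$ pettiest components.
\end{enumerate}
\end{proposition}

Theorem~\ref{main} is proven in Appendix~\ref{proofmain}, and Proposition~\ref{false} in Appendix~\ref{prooffalse}. Neither proof uses a result of \cite{LDR}.

\section{Algorithms}

Friedman and Fisher's Patient Rule Induction Method (PRIM) shrinks a box by removing one thin slice at a time \cite{FF}. D\'iaz--Pach\'on, Dazard, and Rao developed a fast version for normal data and studied it in the principal basis \cite{DDR}. Later, Liu et al.\ turned to the pettiest components in order to minimize the volume of the box \cite{LDRD}. The two algorithms of \cite{LDR} continue this line, peeling either the pettiest or the leading components in a single step.

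Both algorithms peel eigenvectors, so Theorem~\ref{main} applies to them. They give the extreme values of the preserved variance among all rules that choose a $k$-dimensional subspace and then peel its principal axes. By Proposition~\ref{false}, the guarantee does not extend to rules that may also turn the box inside the subspace.

\section{A three-dimensional example}\label{example}

Let $\bU$ be uniform on the unit sphere of $\mathbb R^3$, and put $\X=\sqrt3\,\bS^{1/2}\bU$ with $\bS=\diag(4,1,1/4)$. Take $k=2$ and $\alpha=0.1$. For a unit vector $w$, the variable $w'\bU$ is uniform on $[-1,1]$. Peeling $u$ therefore removes the event $\mathsf T_w=\{|w'\bU|>0.9\}$, where $w=\bS^{1/2}u/\|\bS^{1/2}u\|$.

Write $\E[\,\cdot\,;\mathsf A]$ for expectation restricted to an event $\mathsf A$. The matrix $3\E[\bU\bU';\mathsf T_w]$ has trace $0.3$ and eigenvalue $1-0.9^3=0.271$ along $w$. By symmetry about $w$, it equals $0.0145\,\bI+0.2565\,ww'$. Hence, if the two removed events are disjoint, then $\Pr(\sB)=0.8$ and
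\[
0.8\,\bC=\bS^{1/2}\Big(0.971\,\bI-0.2565\sum_{i=1}^2w_iw_i'\Big)\bS^{1/2}.
\]
They are disjoint for two coordinate axes, since $1/\sqrt2<0.9$. For the orthonormal pair $(v_1\pm v_2)/\sqrt2$ we have $w_{1,2}=(2,\pm1,0)'/\sqrt5$, and they are again disjoint, since
\[
\min_i|w_i'\bU|=\frac{\big|2|U_1|-|U_2|\big|}{\sqrt5}\le\frac2{\sqrt5}<0.9.
\]
For this pair, $\sum_iw_iw_i'=\diag(8/5,2/5,0)$. Table~\ref{tab} shows that it beats the leading components under both criteria, even though all three boxes have the same probability.

\begin{table}[t]
\centering\scriptsize
\caption{Preserved covariances. The last two columns are rounded.}\label{tab}
\begin{tabular}{llcc}
\toprule
Directions & Diagonal of $0.8\,\bC$ & $\Tr\bC$ & $\|\bC\|_F$\\
\midrule
$v_2,v_3$ & $3.884,\ 0.7145,\ 0.178625$ & $5.97$ & $4.94$\\
$v_1,v_2$ & $2.858,\ 0.7145,\ 0.24275$ & $4.77$ & $3.69$\\
$(v_1\pm v_2)/\sqrt2$ & $2.2424,\ 0.8684,\ 0.24275$ & $4.19$ & $3.02$\\
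\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The opposition between leading and pettiest components comes from the symmetry of the standardized coordinates. Within the eigenbasis, the proof uses only their invariance under permutations and sign changes. Full sphericity extends the result to all uncorrelated directions. For correlated directions it is false in general, and we have not determined the optimal rotations in that larger class.

\appendices

\section{Proof of the principal theorem}\label{proofmain}

\begin{proof}[Proof of Theorem~\ref{main}]
The vectors $w_i=\bS^{1/2}u_i/\sqrt{u_i'\bS u_i}$ are orthonormal. Complete them to an orthogonal matrix $\bW=(w_1,\dots,w_k,\bN)$, and set $\Z=\bW'\bS^{-1/2}(\X-\bmu)$. Then $\Z$ is spherical, its law does not depend on the directions, and
\[
\sB=\{|Z_1|\le q,\dots,|Z_k|\le q\}.
\]
This event is unchanged by sign changes, and by permutations within the first $k$ or the last $d-k$ coordinates. Thus $\E[\Z\mid\sB]=0$ and $\Cov(\Z\mid\sB)=\diag(b\bI_k,a\bI_{d-k})$, where $a,b\ge0$ do not depend on the directions. If $k=d$, then $\bC=b\bS$ for every choice and we are done. Otherwise,
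\begin{equation}\label{cov}
\bC=\bS^{1/2}(b\bI+c\,\bN\bN')\bS^{1/2},\qquad c=a-b.
\end{equation}

{\bf The swap:} Exchanging $Z_1$ and $Z_d$ preserves the event $\sB\cap\{|Z_d|\le q\}$ and changes the sign of $Z_d^2-Z_1^2$, whose integral over that event is therefore zero. On the rest of $\sB$ we have $Z_d^2>q^2\ge Z_1^2$. Hence
\begin{equation}\label{swap}
c\,\Pr(\sB)=\E\big[Z_d^2-Z_1^2;\ \sB\cap\{|Z_d|>q\}\big]\ge0.
\end{equation}

{\bf Total variance and Frobenius norm:} By \eqref{cov},
\begin{align*}
\Tr\bC&=b\Tr\bS+c\Tr(\bN'\bS\bN),\\
\|\bC\|_F^2&=b^2\Tr\bS^2+2bc\Tr(\bN'\bS^2\bN)+c^2\|\bN'\bS\bN\|_F^2.
\end{align*}
Since $b,c\ge0$, both are nondecreasing in the eigenvalues of the positive definite matrices $\bN'\bS^p\bN$, $p=1,2$. The $j$th largest of these eigenvalues, $\theta_j$, satisfies Poincar\'e's interlacing inequalities \cite[Section~4.3]{HJ}:
\begin{equation}\label{inter}
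\lambda_{j+k}^p\le\theta_j\le\lambda_j^p,\qquad 1\le j\le d-k.
\end{equation}
(To recall why, put $\bM=\bS^p$. The span of the first $j$ eigenvectors of $\bN'\bM\bN$ contains a unit vector $x$ with $\bN x\perp v_1,\dots,v_{j-1}$, so $\theta_j\le x'\bN'\bM\bN x\le\lambda_j^p$. The same argument for $-\bM$ gives the lower bounds.)

Peeling the pettiest components, we may take $\bN=(v_1,\dots,v_{d-k})$, which attains all the upper bounds in \eqref{inter}. Peeling the leading ones, we may take $\bN=(v_{k+1},\dots,v_d)$, which attains all the lower bounds.
\end{proof}

\begin{remark}[The eigenbasis]
To compare only subsets $\{v_i:i\in I\}$, even \eqref{inter} is unnecessary. The eigenvalues of $\bC$ are $b\lambda_i$ for $i\in I$ and $a\lambda_i$ otherwise, so
\[
\Tr\bC^p=a^p\Tr\bS^p-(a^p-b^p)\sum_{i\in I}\lambda_i^p,\qquad p=1,2,
\]
and \eqref{swap} finishes the proof.
\end{remark}

\begin{remark}[Equality]
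Let $k<d$ and $q>0$; otherwise $\bC$ is the same for all uncorrelated choices. Then $\Pr(\|\Z\|>q)\ge\alpha$, and on each sphere of radius $r>q$ the event in \eqref{swap} contains a neighborhood of $(0,\dots,0,r)$. So $c>0$, and a maximizer of either criterion has $\theta_j=\lambda_j$ for $p=1$ and all $j$. Consequently,
\[
\sum_{j=1}^d\lambda_j\|\bN'v_j\|^2=\sum_{j=1}^{d-k}\lambda_j.
\]
The weights $\|\bN'v_j\|^2$ lie in $[0,1]$ and sum to $d-k$, so they equal $1$ when $\lambda_j>\lambda_{d-k}$ and $0$ when $\lambda_j<\lambda_{d-k}$. Up to ties among eigenvalues, the $w_i$, and hence the $u_i$, thus span the pettiest subspace. If the $u_i$ are also orthonormal, they diagonalize $\bS$ on this invariant subspace and are pettiest eigenvectors themselves. Minimizers are characterized in the same way.
\end{remark}

\section{Counterexamples for every $k\ge2$}\label{prooffalse}

\begin{proof}[Proof of Proposition~\ref{false}]
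Let $\Z$ be a spherical vector with positive density, specified below, and now let $q>0$ be the $(1-\alpha/2)$-quantile of $Z_1$. For $0<\eps<1$, put $X_i=\eps^{i-1}Z_i$. The coordinates of $\X$ are then its principal components, in order.

Suppose that $X_j$ and $X_{j+1}$ are both peeled. \emph{Turning} this pair means replacing it with $(X_j\pm X_{j+1})/\sqrt2$. The directions remain orthonormal, and the constraints $|Z_j|,|Z_{j+1}|\le q$ are replaced by
\begin{equation}\label{turn}
|Z_j|+\eps|Z_{j+1}|\le q\sqrt{1+\eps^2}.
\end{equation}
Whether or not a pair is turned, $\sB$ is symmetric and its probability stays bounded away from zero as $\eps\to0$. Therefore $C_{11}=\E[Z_1^2\mid\sB]$ and
\begin{equation}\label{sand}
C_{11}\le\|\bC\|_F\le\Tr\bC\le C_{11}+O(\eps^2).
\end{equation}

{\bf The minimum:} Let $\Z$ be standard normal, with marginal density $\varphi$, and define $F_p(t)=\int_0^{\max(t,0)}x^p\varphi(x)\,\mathrm dx$ for $p=0,2$. The leading components give $C_{11}=b$, where $b=F_2(q)/F_0(q)<q^2$. Now turn $X_1,X_2$. By independence and \eqref{turn},
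\[
C_{11}=\frac{\E F_2(T_\eps)}{\E F_0(T_\eps)},\qquad T_\eps=q\sqrt{1+\eps^2}-\eps|Z_2|.
\]
Each $F_p$ is Lipschitz and differentiable at $q$, so dominated convergence gives
\[
\E F_p(T_\eps)=F_p(q)-\eps q^p\varphi(q)\E|Z_2|+o(\eps).
\]
Thus
\[
C_{11}=b-\eps\,(q^2-b)\frac{\varphi(q)\E|Z_2|}{F_0(q)}+o(\eps).
\]
By \eqref{sand}, for small $\eps$ both criteria are below $b$ after turning, whereas both were at least $b$ before.

{\bf The maximum:} Let $\Z=S\bG$, where $\bG$ is standard normal and $S$ is independent of $\bG$ and uniform on $\{1,2\}$. Put $p_s=\Pr(s|G_1|\le q)$, so that $r=p_2/p_1\in(0,1)$. For $1\le m\le k$, let
\[
\sB_m=\{|Z_i|\le q\text{ for }d-k<i\le d-k+m\}.
\]
Since $\Pr(\sB_m\mid S=s)=p_s^m$, conditioning on $S$ yields
\begin{equation}\label{mix}
\E[Z_1^2\mid\sB_m]=\frac{h_1+r^mh_2}{1+r^m},
\end{equation}
where $h_s=s^2$ if $k<d$, and $h_s=\E[s^2G_1^2\mid s|G_1|\le q]$ if $k=d$.

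In both cases $h_2>h_1$. Indeed, for $k=d$, let $f_s$ be the density of $s|G_1|$ conditioned to lie in $[0,q]$. The ratio $f_2/f_1$ is proportional to $e^{3x^2/8}$, so it increases through $1$ at some $x_0$, and
\[
h_2-h_1=\int_0^q(x^2-x_0^2)\big(f_2(x)-f_1(x)\big)\,\mathrm dx>0.
\]
Hence \eqref{mix} is strictly decreasing in $m$.

The pettiest components retain $\sB_k$. After turning $X_{d-1},X_d$, the indicator of the retained event converges almost surely to that of $\sB_{k-1}$ as $\eps\to0$, by \eqref{turn}. By dominated convergence and \eqref{sand}, both criteria then tend to $\E[Z_1^2\mid\sB_{k-1}]$. For the pettiest components they tend to the strictly smaller value $\E[Z_1^2\mid\sB_k]$. Any sufficiently small $\eps$ gives the required example.
\end{proof}

\section*{Acknowledgment}

The problem, the identification of the two optimizers, and the description of the preserved covariance in the eigenbasis by two constants $a\ge b$ are due to Liu, D\'iaz--Pach\'on, and Rao \cite{LDR}. For $k=1$, formula \eqref{cov} and its derivation by standardizing and changing signs appear earlier in Jaworski and Pitera \cite[Theorem~4.1]{JP}. The argument for \eqref{inter} is the textbook one, and transposing two exchangeable variables is a standard device. What is added here is the use of that device in \eqref{swap}, the extension to uncorrelated directions, and the counterexamples.

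\end{document}
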